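# Sharp Conditions and Exact Rates for an Iterative Method for Equilibrium and Constrained Convex Minimization Problems with Vanishing Regular Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Yazdi, Shabani and Hashemi Sababe for a common solution of an equilibrium problem and a constrained convex minimization problem. Its resolvent parameters $r_n$ and step sizes $\lambda_n$ are allowed to vanish together with the viscosity weights $\alpha_n$. For regular parameter sequences, such as powers of $n$, with $r_n$ bounded and $\sup\lambda_n<2/L$, we prove that the method converges strongly on every problem if and only if $\alpha_n=o(\lambda_n)$ and $\min\{\lambda_n,\sqrt{\alpha_n}\}=o(r_n)$. For problems whose gradient vanishes at the solution, the second condition becomes $\alpha_n\lambda_n=o(r_n^2)$. Under one more hypothesis, which holds for power laws with $\alpha_n=n^{-a}$ and $a<1$, we find the exact worst-case orders of the objective gap and the equilibrium residual at the last iterate.

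*2020 Mathematics Subject Classification:* 47J25, 47H09, 65J15, 90C25.

*Key words and phrases:* Equilibrium problem, convex minimization, viscosity method, vanishing step size, last-iterate rate, lower bound.

## 1. Introduction

An equilibrium problem can be solved by resolvent steps, and a constrained convex minimization problem by gradient-projection steps. To find a common solution, one alternates the two. We ask how short these steps may be, and how the length of one affects the work of the other.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $\phi:C\times C\to\mathbb R$, let $EP(\phi)$ be the set of all $u\in C$ such that
$$\phi(u,v)\ge0,\quad v\in C.\tag{1.1}$$
For a convex function $g$ with $L$-Lipschitz gradient, let $U$ be the solution set of
$$\text{Minimize }\{g(x):x\in C\}.\tag{1.2}$$
We write $Q_r$ for the resolvent of $\phi$, and we put $W_\lambda=P_C(I-\lambda\nabla g)$ and
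$$T_n=I-\rho_n(I-W_{\lambda_n}),\qquad \rho_n=\frac4{2+\lambda_nL}.$$

In 2012, Tian and Liu [10] combined $Q_{r_n}$ and $T_n$ in a viscosity scheme with $\lambda_n\to2/L$. In 2022, Yazdi, Shabani and Hashemi Sababe [14] considered the more general scheme
$$\begin{cases}u_n=Q_{r_n}x_n,\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n,\qquad n\ge1,\end{cases}\tag{1.3}$$
where $f$ is a contraction and $F$ is Lipschitz and strongly monotone. They proved strong convergence to a point $q\in U\cap EP(\phi)$ under variation conditions on the parameters and the lower bounds
$$\liminf r_n>0,\qquad\liminf\lambda_n>0.\tag{1.4}$$
The second bound is the improvement on [10] stressed in [14, Remark 3.7].

In 2026, the preprint [15] treated vanishing resolvent parameters in a related scheme with split fixed point constraints. It identifies $\alpha_n=o(r_n^2)$ as the sharp uniform condition for monotone bifunctions, and it also gives sharpness examples for its other parameters. Its quadratic obstruction is a rotation followed by a projection onto a line. We use this mechanism in Section 4, and we claim no novelty for the condition $\alpha_n=o(r_n^2)$ at a fixed step size.

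Last-iterate rates for anchored methods are known for a single fixed point problem or monotone inclusion; see [8, 9, 1]. Applied to a composition, such rates concern the displacement over a whole cycle. That displacement can be small merely because the resolvent step and the gradient step cancel.

In this paper we remove both bounds in (1.4) and determine the joint law of the three parameters, for regular sequences with $r_n$ bounded and $\sup\lambda_n<2/L$. To describe it, take the following vanishing version of the choices in [14, Remark 3.6]:
$$\alpha_n=n^{-a},\quad\beta_n=n^{-b},\quad r_n=n^{-c},\quad\lambda_n=\lambda n^{-d},\tag{1.5}$$
where $0<a\le1$, $b>0$, $c,d\ge0$ and $0<\lambda<2/L$. Table 1 gives the result.

**Table 1.** The scheme (1.3) with parameters (1.5). The last two columns are exact worst-case orders over problems with bounded data, for $a<1$ and within the region of convergence.

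| Class of problems | Convergence on the whole class iff | $\Vert u_n-Q_1u_n\Vert$ | $g(W_{\lambda_n}u_n)-g(q)$ |
|---|---|---|---|
| all problems | $d<a$ and $c<\max\{d,a/2\}$ | $n^{c-\max\{d,a/2\}}$ | $n^{d-a}$ |
| those with $\nabla g(q)=0$ | $d<a$ and $c<(a+d)/2$ | $n^{c-(a+d)/2}$ | $n^{d-a}$ |

Thus $\alpha_n=o(r_n^2)$ is no longer necessary when the step sizes vanish. If $a/2\le c<a$, the scheme fails on some problem for $d\le c$ and succeeds on every problem for $c<d<a$. In other words, *shortening* the gradient step restores convergence. The two rows differ when $d>0$, so unconstrained problems cannot detect the true threshold. To our knowledge, the joint law and the matching rates are new.

## 2. Preliminaries

For a sequence of numbers or vectors we write $\Delta s_n=s_{n+1}-s_n$. Every bifunction is assumed to satisfy the usual conditions:

- $(A_1)$ $\phi(x,x)=0$ for $x\in C$;
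- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1.** ([2]) *For $r>0$ and $x\in H$, exactly one point $u=Q_rx$ of $C$ satisfies*
$$\phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad y\in C.$$
*The mapping $Q_r$ is firmly nonexpansive, and $Fix(Q_r)=EP(\phi)$.*

Let $u=Q_rx$ and $u'=Q_{r'}x'$. Adding the two defining inequalities and using $(A_2)$ gives
$$\Big\langle\frac{x-u}r-\frac{x'-u'}{r'},\,u-u'\Big\rangle\ge0.\tag{2.1}$$
Also $u=Q_1(u+(x-u)/r)$, so
$$\|u-Q_1u\|\le\|x-u\|/r.\tag{2.2}$$

**Lemma 2.2.** ([5]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** ([7, Theorem 2.1.5], [12]) *Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Then*
$$\langle\nabla g(x),x-y\rangle\ge g(x)-g(y)+\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2,\quad x,y\in H.\tag{2.3}$$
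*Moreover, $T_n$ is nonexpansive when $0<\lambda_n<2/L$.*

**Lemma 2.4.** ([13]) *Let $F:H\to H$ be $\Lambda$-Lipschitz and $\eta$-strongly monotone, and let $0<\mu<2\eta/\Lambda^2$. Put $\xi=1-\sqrt{1-\mu(2\eta-\mu\Lambda^2)}$. Then $I-\alpha\mu F$ is $(1-\alpha\xi)$-Lipschitz for $0\le\alpha\le1$.*

**Lemma 2.5.** ([11]) *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\nu_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\nu_n\le0$. Then $a_n\to0$.*

## 3. The Iterative Scheme with Vanishing Parameters

Fix $L>0$. A *problem* consists of the following data:

- $H$, $C$ and $\phi$ as above;
- a convex function $g:H\to\mathbb R$ with $L$-Lipschitz gradient, such that $\Omega:=U\cap EP(\phi)\ne\emptyset$;
- $F$ and $\mu$ as in Lemma 2.4;
- a $\kappa$-contraction $f:H\to H$ and a number $\gamma>0$, such that $\omega:=\xi-\gamma\kappa>0$.

We take $f$, $F$ and $g$ to be defined on all of $H$. Note that $T_nu_n$ can leave $C$, as it does in Example 4.2.

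The *solution* $q$ of the problem is the fixed point of the contraction $P_\Omega(I-\mu F+\gamma f)$. With $q^*:=\gamma f(q)-\mu Fq$, it satisfies
$$\langle q^*,x-q\rangle\le0,\quad x\in\Omega.\tag{3.1}$$

We call a nonnegative sequence $\{s_n\}$ *regular* if
$$\Delta s_n=O(\alpha_ns_n)\quad\text{and}\quad\Delta^2s_n=O(\alpha_n^2s_n).$$
Our standing conditions are:

- $(C_1)$ $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $(C_2)$ $\beta_n\in[0,1]$ and $\beta_n\to0$;
- $(C_3)$ $\{r_n\}$ is positive and bounded, and $0<\lambda_n\le\bar\lambda<2/L$;
- $(C_4)$ $\{\alpha_n\}$, $\{\beta_n\}$, $\{r_n\}$ and $\{\lambda_n\}$ are regular.

They hold for (1.5). Under these conditions, consecutive terms of a positive regular sequence have ratio $1+O(\alpha_n)$. By the product and quotient rules for differences, regular sequences are closed under shifts, sums, products, and division by positive regular sequences. In particular, $\{\rho_n\}$ is regular.

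For $G\ge0$ define
$$E_n(G)=\frac{\min\{\sqrt{\alpha_n},\ G\lambda_n+\sqrt{\alpha_n\lambda_n}\}}{r_n}.$$
The next two theorems are our main results.

**Theorem 3.1.** *Assume $(C_1)$–$(C_4)$ and let $G\ge0$. The following are equivalent.*

(i) *For every problem with $\|\nabla g(q)\|\le G$ and every $x_1$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.3) converge strongly to $q$.*

(ii) *Statement (i) holds for problems with $H=\mathbb R^2$.*

(iii) *$\alpha_n/\lambda_n\to0$ and $E_n(G)\to0$.*

**Theorem 3.2.** *Assume $(C_1)$–$(C_4)$ and $\alpha_n/\lambda_n\to0$, and let $G\ge0$.*

(a) *Consider a problem with $\|\nabla g(q)\|\le G$, and suppose that*
$$\limsup_{n\to\infty}\frac1{\alpha_n}\Big(\frac{\alpha_nr_{n+1}}{\alpha_{n+1}r_n}-1\Big)<\omega.\tag{3.2}$$
*Then for $n\ge n_0$ we have $\|u_{n+1}-u_n\|\le M\alpha_n$ and*
$$g(W_{\lambda_n}u_n)-g(q)\le M\frac{\alpha_n}{\lambda_n},\qquad\|u_n-Q_1u_n\|\le M\min\{1,E_n(G)\}.$$
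*Here $M$ and $n_0$ depend only on the parameter sequences, on $L,\gamma,\mu,\kappa,\Lambda,\eta$, and on an upper bound for $\|x_1-q\|+\|q^*\|$.*

(b) *There is $m_0>0$ such that, for every large $N$, each of the inequalities*
$$g(W_{\lambda_N}u_N)-g(q)\ge m_0\frac{\alpha_N}{\lambda_N},\qquad\|u_N-Q_1u_N\|\ge m_0\min\{1,E_N(G)\}$$
*holds for some problem in $\mathbb R^2$ with $\|\nabla g(q)\|\le G$, $F=I$, $f$ constant, $\gamma=\mu=1$ and $\|x_1-q\|=\|q^*\|=1$.*

When $\alpha_n/\lambda_n\to0$, the quantity $r_nE_n(G)$ has order $\min\{\lambda_n,\sqrt{\alpha_n}\}$ for each $G>0$, and order $\sqrt{\alpha_n\lambda_n}$ for $G=0$. For (1.5) with $a<1$, the left side of (3.2) is zero. Table 1 follows.

In this section we prove (iii)$\Rightarrow$(i) and Theorem 3.2(a). The implication (i)$\Rightarrow$(ii) is trivial, and the remaining assertions are proved in Section 4. The letter $M$ denotes a constant that may change from line to line. Both $M$ and the meaning of "large $n$" depend only on the quantities listed in Theorem 3.2(a).

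We begin with two lemmas on a relaxed gradient-projection step. Write $g-g(q)=g_0+h$, where $h(x)=\langle\nabla g(q),x-q\rangle$. Then $g_0\ge0$ on $H$ and $h\ge0$ on $C$. To a point $u\in H$ and a step size $\lambda$ we attach
$$w=W_\lambda u,\quad e=u-w,\quad\chi=\nabla g_0(u),\quad\zeta=\frac e\lambda-\chi,\quad\Phi=g_0(u)+h(w).\tag{3.3}$$
The characterization of $P_C$, and (2.3) for $g_0$, give
$$\langle\zeta,w-y\rangle\ge h(w)-h(y)\quad(y\in C),\qquad\|\chi\|^2\le2Lg_0(u)\le2L\Phi.\tag{3.4}$$

**Lemma 3.3.** *Let $\ell=\lambda L\in(0,2)$, $\rho=4/(2+\ell)$ and $\sigma\ge0$. Then*
$$\|u-\sigma e-q\|^2\le\|u-q\|^2-\sigma(2-\ell)\lambda\Phi-\sigma(\rho-\sigma)\|e\|^2\tag{3.5}$$
*and*
$$g(w)-g(q)\le2\Phi+L\|e\|^2.\tag{3.6}$$

*Proof.* By (2.3) and (3.4),
$$\begin{aligned}\langle e,u-q\rangle&=\lambda\langle\chi,u-q\rangle+\lambda\langle\zeta,w-q\rangle+\lambda\langle\zeta,e\rangle\\&\ge\lambda\Phi+\frac\lambda{2L}\|\chi\|^2+\|e\|^2-\lambda\langle\chi,e\rangle\\&\ge\Big(1-\frac\ell2\Big)\lambda\Phi+\frac{\lambda(2+\ell)}{4L}\|\chi\|^2-\lambda\langle\chi,e\rangle+\|e\|^2\\&\ge\Big(1-\frac\ell2\Big)\lambda\Phi+\frac\rho2\|e\|^2.\end{aligned}$$
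The last line comes from completing the square in $\chi$. Expanding the left side of (3.5) now proves that inequality. For (3.6), combine $g_0(w)\le g_0(u)-\langle\chi,e\rangle+\frac L2\|e\|^2$ with $|\langle\chi,e\rangle|\le\Phi+\frac L2\|e\|^2$. □

The next lemma compares consecutive steps after rescaling by
$$\theta_n:=r_{n+1}/r_{n+2}=1+O(\alpha_n).$$
In [14, Lemmas 3.4 and 3.5], a change of parameters is paid for through the triangle inequality. Here convexity turns the first-order part of that cost into a telescoping term.

**Lemma 3.4.** *Assume $(C_1)$–$(C_4)$ and $\alpha_n/\lambda_n\to0$. Let $\{\sigma_n\}$ be regular with $0\le\sigma_n\le\rho_n$, and let $\{a_n\}$ be any sequence in $H$. Attach the quantities (3.3) to $(a_n,\lambda_n)$, and set*
$$p_n=\sigma_ne_n,\qquad D_n=\sigma_n(\lambda_n\Phi_n+\|e_n\|^2).$$
*Then there are real numbers $\Psi_n$ such that, for large $n$, $|\Psi_n|\le M\alpha_nD_n$ and*
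$$2\langle\theta_np_{n+1}-p_n,\Delta a_n-\Delta p_n\rangle+\|\Delta p_n\|^2\ge\Delta\Psi_n+\sigma_n(\rho_n-\sigma_n)\|\Delta e_n\|^2-M\alpha_n^2D_{n+1}.\tag{3.7}$$

*Proof.* If $\sigma_n=0$ for some large $n$, regularity makes all later terms zero, and there is nothing to prove. So assume $\sigma_n>0$. We omit the index $n$ and mark the index $n+1$ by a prime. Put
$$\pi=\sigma\lambda,\qquad\tilde\pi=\theta\sigma'\lambda',\qquad j=\tilde\pi-\pi,\qquad k=\theta\sigma'-\sigma.$$
Since $j_n=r_{n+1}\Delta(\sigma_n\lambda_n/r_{n+1})$ and $k_n=r_{n+1}\Delta(\sigma_n/r_{n+1})$, regularity gives
$$|j|\le M\alpha\sigma\lambda,\quad|\Delta j|\le M\alpha^2\sigma\lambda,\quad|k|\le M\alpha\sigma,\quad|\Delta(k(1-\sigma))|\le M\alpha^2\sigma.\tag{3.8}$$

We have $\theta p'-p=(\tilde\pi\chi'-\pi\chi)+(\tilde\pi\zeta'-\pi\zeta)$. Applying (2.3) and (3.4) in both directions yields
$$\langle\tilde\pi\chi'-\pi\chi,\Delta a\rangle+\langle\tilde\pi\zeta'-\pi\zeta,\Delta w\rangle\ge j\Delta\Phi+\frac{\pi+\tilde\pi}{2L}\|\Delta\chi\|^2.$$
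Also $\Delta a=\Delta w+\Delta e$ and $\tilde\pi\chi'-\pi\chi=\pi\Delta\chi+j\chi'$. Hence the left side $B$ of (3.7) satisfies
$$\begin{aligned}B\ge{}&2j\Delta\Phi-2j\langle\chi',\Delta e\rangle+\Big[\frac{\pi+\tilde\pi}L\|\Delta\chi\|^2-2\pi\langle\Delta\chi,\Delta e\rangle\Big]\\&+\Big[2\langle\theta p'-p,\Delta e-\Delta p\rangle+\|\Delta p\|^2\Big].\end{aligned}$$
With $\ell=\lambda L$, the first bracket is at least
$$-\frac{L\pi^2}{\pi+\tilde\pi}\|\Delta e\|^2\ge-\sigma\Big(\frac\ell2+M\alpha\Big)\|\Delta e\|^2.$$
In the second bracket, substitute $\theta p'-p=\sigma\Delta e+ke'$ and $\Delta p=\sigma\Delta e+(\Delta\sigma)e'$. It becomes
$$\sigma(2-\sigma)\|\Delta e\|^2+2k(1-\sigma)\langle e',\Delta e\rangle+\Delta\sigma(\Delta\sigma-2k)\|e'\|^2.$$
Since $2\langle e',\Delta e\rangle=\Delta(\|e\|^2)+\|\Delta e\|^2$, we arrive at
$$\begin{aligned}B\ge{}&2j\Delta\Phi+k(1-\sigma)\Delta(\|e\|^2)+\sigma\Big(2-\sigma-\frac\ell2-M\alpha\Big)\|\Delta e\|^2\\&-2|j|\|\chi'\|\|\Delta e\|-M\alpha^2D'.\end{aligned}\tag{3.9}$$

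By $(C_3)$ there is $c_0>0$ such that
$$2-\rho-\frac\ell2=\frac{\ell(2-\ell)}{2(2+\ell)}\ge2c_0\lambda.$$
(This margin is the gap between $\rho$ and the relaxation bound $2-\ell/2$ of [3].) For large $n$ we have $M\alpha\le c_0\lambda$. The coefficient of $\|\Delta e\|^2$ in (3.9) is then at least $\sigma(\rho-\sigma)+c_0\sigma\lambda$. Moreover, by (3.4) and (3.8),
$$2|j|\|\chi'\|\|\Delta e\|\le c_0\sigma\lambda\|\Delta e\|^2+\frac{j^2\|\chi'\|^2}{c_0\sigma\lambda}\le c_0\sigma\lambda\|\Delta e\|^2+M\alpha^2D'.$$
Finally, set $\Psi=2j\Phi+k(1-\sigma)\|e\|^2$. By (3.8), $|\Psi|\le M\alpha D$, and the sum of the first two terms in (3.9) differs from $\Delta\Psi$ by at most $M\alpha^2D'$. This proves (3.7). □

*Proof of Theorem 3.1, (iii)$\Rightarrow$(i), and of Theorem 3.2(a).* The proof has five steps. The first three use only $(C_1)$–$(C_4)$ and $\alpha_n/\lambda_n\to0$.

Put $z_n=T_nu_n$ and $v_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)z_n$. One cycle of the scheme passes through the points
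$$(P_n^0,P_n^1,\dots,P_n^5)=(u_n,z_n,v_n,y_n,x_{n+1},u_{n+1}).$$
Define
$$p_n^i=P_n^{i-1}-P_n^i,\qquad X_n=u_{n+1}-u_n=-\sum_{i=1}^5p_n^i,\qquad\delta_n=\alpha_n+\|X_n\|.$$
The displacement $p_n^1$ has the form considered in Lemma 3.4 with $(a_n,\sigma_n)=(u_n,\rho_n)$. So does $p_n^4$, with $(a_n,\sigma_n)=(y_n,\beta_n\rho_n)$. Let $D_n^1,\Psi_n^1$ and $D_n^4,\Psi_n^4$ be the corresponding quantities. From now on, $w_n$, $e_n$ and $\Phi_n$ refer to $(u_n,\lambda_n)$.

**Step 1.** *All the points $P_n^i$ lie within distance $M$ of $q$.*

By (3.5) and Lemmas 2.1 and 2.4, we have $\|z_n-q\|\le\|u_n-q\|\le\|x_n-q\|$ and
$$\|x_{n+1}-q\|\le\|y_n-q\|\le\|v_n-q\|\le(1-\omega\alpha_n)\|x_n-q\|+\alpha_n\|q^*\|.$$
Induction gives the bound $\max\{\|x_1-q\|,\|q^*\|/\omega\}$. It follows that $\|p_n^2\|\le M\alpha_n$ and $\delta_n\le M$.

**Step 2.** *For large $n$,*
$$D_n^1+D_n^4+\sum_{i=1}^5\|p_n^i\|^2\le M\delta_n\tag{3.10}$$
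*and*
$$\|x_n-u_n\|\le M\big(\delta_{n-1}+G\lambda_n+\lambda_n\sqrt{\Phi_n}\big).\tag{3.11}$$

We may assume $\beta_n\le1/2$. Follow the squared distance to $q$ through one cycle. Use (3.5) for $i=1,4$, the bound $\|p_n^2\|\le M\alpha_n$ for $i=2$, and firm nonexpansiveness for $i=3,5$. Since $\|u_n-q\|^2-\|u_{n+1}-q\|^2\le M\|X_n\|$, this gives
$$\lambda_n\Phi_n+\|p_n^3\|^2+D_n^4+\|p_n^5\|^2\le M\delta_n.$$
Now (3.10) follows from $\|p_n^4\|^2\le2D_n^4$ and $\|e_n\|\le\|p_n^1\|\le\|X_n\|+\sum_{i\ge2}\|p_n^i\|$.

Next, every $y\in C$ satisfies $\|T_ny-y\|\le2\lambda_n\|\nabla g(y)\|$. Since $u_n,y_n\in C$, we get
$$\|y_n-u_n\|\le\|v_n-u_n\|\le2\lambda_n\|\nabla g(u_n)\|+M\alpha_n,$$
$$\|x_{n+1}-y_n\|\le2\lambda_n\|\nabla g(u_n)\|+4\|y_n-u_n\|.$$
Together with $\|\nabla g(u_n)\|\le\|\nabla g(u_{n+1})\|+L\|X_n\|$, these inequalities give
$$\|x_{n+1}-u_{n+1}\|\le M\big(\delta_n+\lambda_{n+1}\|\nabla g(u_{n+1})\|\big).$$
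By (3.4), $\|\nabla g(u_{n+1})\|\le G+\sqrt{2L\Phi_{n+1}}$. This proves (3.11).

**Step 3.** *Fix $\omega'\in(0,\omega)$. For large $n$ there are numbers $V_n$ with $\frac12\|X_n\|^2\le V_n\le M$ such that $Y_n:=V_n/r_{n+1}^2$ satisfies*
$$Y_{n+1}\le(1-2\omega'\alpha_n)Y_n+M\alpha_n(\alpha_n/r_n)^2.\tag{3.12}$$

The constants in this step may also depend on $\omega'$. Put $S_n=(\sum_{i=3}^5\|\Delta p_n^i\|^2)^{1/2}$. Call a term *negligible* if, for every $\varepsilon>0$, its absolute value is eventually at most
$$\varepsilon\big(\alpha_n\|X_n\|^2+\alpha_n\|X_{n+1}\|^2+S_{n-1}^2+S_n^2\big)+M_\varepsilon\alpha_n^3.$$
We write $\mathcal N$ for any such term. Let $X$ stand for $\|X_n\|$ or $\|X_{n+1}\|$, and $S$ for $S_{n-1}$ or $S_n$. By Young's inequality and $\alpha_n\to0$, each of
$$\alpha_n^2X,\quad\alpha_n^2S,\quad\alpha_nXS,\quad\alpha_nS^2,\quad\alpha_n^2\delta_n,\quad\alpha_n^2\delta_{n+1},\quad\alpha_n\sqrt{\delta_{n+1}}\,S\tag{3.13}$$
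is negligible. We also note that
$$\|\Delta x_n-X_n\|\le S_{n-1},\qquad\|\Delta v_n-X_{n+1}\|\le\sqrt3\,S_n.\tag{3.14}$$
Since $f$ and $F$ are Lipschitz, $\|\Delta p_n^2\|\le M\alpha_n(\alpha_n+\|\Delta x_n\|+\|\Delta z_n\|)$. As $\Delta z_n=\Delta v_n+\Delta p_n^2$, it follows that, for large $n$,
$$\|\Delta p_n^2\|\le M\alpha_n(\alpha_n+\|\Delta x_n\|+\|\Delta v_n\|).\tag{3.15}$$

For $1\le i\le5$ define
$$\begin{aligned}B_n^i&=2\langle\theta_np_{n+1}^i-p_n^i,\Delta P_n^i\rangle+\|\Delta p_n^i\|^2\\&=\|\Delta P_n^{i-1}\|^2-\|\Delta P_n^i\|^2+2(\theta_n-1)\langle p_{n+1}^i,\Delta P_n^i\rangle.\end{aligned}$$
Sum the second expression over $i$, using $\Delta P_n^i=X_{n+1}+\sum_{l>i}\Delta p_n^l$ and $\sum_ip_{n+1}^i=-X_{n+1}$. We obtain
$$\sum_{i=1}^5B_n^i=\|X_n\|^2-(2\theta_n-1)\|X_{n+1}\|^2+2(\theta_n-1)\sum_{i<l}\langle p_{n+1}^i,\Delta p_n^l\rangle.$$
In the last term, the contributions with $l\ge3$ are negligible by (3.10) and (3.13). The contribution with $l=2$ is negligible by (3.13)–(3.15). Since $2\theta_n-1=\theta_n^2+O(\alpha_n^2)$,
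$$\sum_{i=1}^5B_n^i=\|X_n\|^2-\theta_n^2\|X_{n+1}\|^2+\mathcal N.\tag{3.16}$$

We now bound each $B_n^i$ from below. The characterization of $P_C$ gives $\langle p_{n+1}^3,\Delta y_n\rangle\ge0\ge\langle p_n^3,\Delta y_n\rangle$. This and (2.1) show that
$$B_n^3\ge\|\Delta p_n^3\|^2,\qquad B_n^5\ge\|\Delta p_n^5\|^2.$$
Lemma 3.4 and (3.10) give
$$B_n^1\ge\Delta\Psi_n^1+\mathcal N,\qquad B_n^4\ge\Delta\Psi_n^4+\tfrac12\|\Delta p_n^4\|^2+\mathcal N.$$
For the last inequality we used that, in the notation of that lemma, $\sigma\le\rho/2$ implies
$$\sigma(\rho-\sigma)\|\Delta e\|^2\ge\sigma^2\|\Delta e\|^2\ge\tfrac12\|\Delta p\|^2-(\Delta\sigma)^2\|e'\|^2\ge\tfrac12\|\Delta p\|^2-M\alpha^2D'.$$

It remains to treat $i=2$. By Lemma 2.4,
$$\|\Delta v_n\|\le(1-\xi\alpha_n)\|\Delta z_n\|+\gamma\kappa\alpha_n\|\Delta x_n\|+M\alpha_n^2.$$
Since $\|\Delta z_n-\Delta v_n\|\le M\alpha_n$, we deduce
$$\begin{aligned}\|\Delta z_n\|^2-\|\Delta v_n\|^2&\ge2\|\Delta v_n\|\big(\|\Delta z_n\|-\|\Delta v_n\|\big)\\&\ge(2\xi-\gamma\kappa)\alpha_n\|\Delta v_n\|^2-\gamma\kappa\alpha_n\|\Delta x_n\|^2-M\alpha_n^2\|\Delta v_n\|.\end{aligned}$$
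The remaining term of $B_n^2$ is at most $M\alpha_n^2\|\Delta v_n\|$ in absolute value. So, by (3.13) and (3.14),
$$B_n^2\ge(2\xi-\gamma\kappa)\alpha_n\|X_{n+1}\|^2-\gamma\kappa\alpha_n\|X_n\|^2+\mathcal N.$$

Put $\Psi_n=\Psi_n^1+\Psi_n^4$. Inserting the five lower bounds into (3.16) gives
$$\big(\theta_n^2+(2\xi-\gamma\kappa)\alpha_n\big)\|X_{n+1}\|^2+\Psi_{n+1}+\tfrac12S_n^2\le(1+\gamma\kappa\alpha_n)\|X_n\|^2+\Psi_n+\mathcal N.$$
By (3.10), $|\Psi_n|\le M\alpha_n\delta_n$. We can therefore fix $K$ so that
$$V_n:=\|X_n\|^2+\Psi_n+\tfrac14S_{n-1}^2+K\alpha_n^2\ge\tfrac12\|X_n\|^2.$$
The terms $\alpha_n\Psi_n$, $\alpha_n\Psi_{n+1}$ and $\Delta(\alpha_n^2)$ are negligible. Hence
$$\big(\theta_n^2+(2\xi-\gamma\kappa)\alpha_n\big)V_{n+1}+\tfrac14(S_{n-1}^2+S_n^2)\le(1+\gamma\kappa\alpha_n)V_n+\mathcal N.$$
The two coefficients of $\alpha_n$ differ by $2\omega$. Taking $\varepsilon$ small enough in the bound for $\mathcal N$, we get
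$$\theta_n^2V_{n+1}\le(1-2\omega'\alpha_n)V_n+M\alpha_n^3$$
for large $n$. Division by $r_{n+1}^2$ yields (3.12).

**Step 4.** *Proof of Theorem 3.2(a).*

By (3.2), we may choose $0<\omega''<\omega'<\omega$ such that $\alpha_n/r_n\le(1+\omega''\alpha_n)\alpha_{n+1}/r_{n+1}$ for large $n$. By (3.12), the numbers $Z_n=Y_nr_n^2/\alpha_n^2$ then satisfy
$$Z_{n+1}\le\big(1-(\omega'-\omega'')\alpha_n\big)Z_n+M\alpha_n.$$
Thus $Z_n\le M$, and so $\delta_n\le M\alpha_n$. Now (3.10) gives
$$\lambda_n\Phi_n+\|e_n\|^2+\|x_n-u_n\|^2\le M\alpha_n.$$
The bound on the objective gap follows from (3.6). By (3.11) and $\alpha_n\le\lambda_n$, we also have $\|x_n-u_n\|\le M(G\lambda_n+\sqrt{\alpha_n\lambda_n})$. Therefore $\|x_n-u_n\|\le Mr_nE_n(G)$. The bound on the residual follows from (2.2) and Step 1.

**Step 5.** *Under (iii), $x_n\to q$ and $u_n\to q$ in norm.*

For large $n$ we have $E_n(G)\ge\alpha_n/r_n$, so $\alpha_n/r_n\to0$. Lemma 2.5 and (3.12) give $Y_n\to0$, and hence $\delta_n=o(r_n)$. In particular $\delta_n\to0$, and by (3.10) all the $p_n^i$ tend to zero.

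We keep the dissipation terms in the final recursion, as is customary since Maingé [6]. Put
$$\Gamma_n=\|x_n-u_n\|^2+(2-\bar\lambda L)\lambda_n\Phi_n.$$
By Lemma 2.1 and (3.5), $\|z_n-q\|^2\le\|x_n-q\|^2-\Gamma_n$. By Lemma 2.4,
$$\|v_n-q-\alpha_nq^*\|\le(1-\xi\alpha_n)\|z_n-q\|+\gamma\kappa\alpha_n\|x_n-q\|.$$
The two weights on the right have sum at most one. Hence, for large $n$,
$$\begin{aligned}\|x_{n+1}-q\|^2\le\|v_n-q\|^2&\le(1-\xi\alpha_n)\|z_n-q\|^2+\gamma\kappa\alpha_n\|x_n-q\|^2+2\alpha_n\langle q^*,v_n-q\rangle\\&\le(1-\omega\alpha_n)\|x_n-q\|^2+\alpha_n\nu_n,\end{aligned}$$
where $\nu_n=2\langle q^*,v_n-q\rangle-\Gamma_n/(2\alpha_n)$.

Suppose that $\nu_n\ge\varepsilon>0$ along a subsequence. Along it $\Gamma_n=O(\alpha_n)$, and we may assume $u_n\rightharpoonup\hat u$. Then $w_n\rightharpoonup\hat u$ and $v_n\rightharpoonup\hat u$ as well.

Since $\Phi_n=O(\alpha_n/\lambda_n)\to0$, inequality (3.6) and weak lower semicontinuity give $\hat u\in U$. From $\Gamma_n=O(\alpha_n)$ and (3.11),
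$$\|x_n-u_n\|\le M\big(\delta_{n-1}+r_nE_n(G)\big)=o(r_n).$$
So $\hat u\in EP(\phi)$, by (2.2) and Lemma 2.2. Passing to the limit gives $\varepsilon\le2\langle q^*,\hat u-q\rangle$, which contradicts (3.1).

Thus $\limsup\nu_n\le0$, and Lemma 2.5 gives $x_n\to q$. Finally, $\|u_n-q\|\le\|x_n-q\|\to0$. □

**Remark 3.5.** Take (1.5) with $a<1$ and $c=0$. For $d=0$, a case covered by [14], the worst-case equilibrium residual has exact order $\sqrt{\alpha_n}$, although $\|u_{n+1}-u_n\|=O(\alpha_n)$. For $a/2<d<a$ the residual improves to $n^{-d}$, while the objective gap has order $n^{d-a}$. The product of these two worst-case orders is $\alpha_n$.

**Remark 3.6.** Theorem 3.1 does not contain [14, Theorem 3.3], which allows $\lambda_n\to2/L$ and has variation conditions in place of $(C_4)$. Remark 4.7 shows that those variation conditions are not enough once (1.4) is dropped.

## 4. Test Problems

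Three planar examples give all the lower bounds in Theorems 3.1 and 3.2. Write $x=(x^{(1)},x^{(2)})$, $Jx=(x^{(2)},-x^{(1)})$ and $x^\circ=(1,0)$. In each example we take
$$F=I,\qquad\gamma=\mu=1,\qquad f\equiv x^\circ,\qquad x_1=x^\circ,$$
and $t\in(0,1]$ is a parameter. Thus $\omega=1$ and $q=P_\Omega x^\circ$.

**Example 4.1.** Let $C=\mathbb R^2$, $\phi=0$ and $g(x)=\frac{tL}2(x^{(1)})^2$. Then $\Omega=\{0\}\times\mathbb R$.

**Example 4.2.** For $G>0$, let $C=\{x:x^{(2)}\ge0\}$, $\phi(x,y)=t\langle Jx,y\rangle$ and $g(x)=Gx^{(2)}$. Then $U=\mathbb R\times\{0\}$ and $\Omega=EP(\phi)=(-\infty,0]\times\{0\}$.

**Example 4.3.** Let $C=\mathbb R^2$, $\phi(x,y)=t\langle Jx,y\rangle$ and $g(x)=\frac L2(x^{(2)})^2$. Then $\Omega=EP(\phi)=\{0\}$.

Conditions $(A_1)$–$(A_4)$ hold because $J$ is skew. In all three cases $q=0$, and by Step 1 the iterates stay in the unit ball. The norm of $\nabla g(q)$ is $G$ in Example 4.2 and zero in the other two. In the last two examples, with $\tau=tr$,
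$$Q_rx=(I+\tau J)^{-1}x=\frac{(x^{(1)}-\tau x^{(2)},\ x^{(2)}+\tau x^{(1)})}{1+\tau^2}\tag{4.1}$$
whenever the right side belongs to $C$.

**Lemma 4.4.** *Assume $(C_1)$–$(C_4)$. There is $m>0$ such that, for all large $N$, we have $\|u_N-x^\circ\|\le1/4$ in each of the following cases:*

(a) *Example 4.1 with $t\le m\alpha_N/\lambda_N$;*

(b) *Example 4.2 with $t\le m\min\{\sqrt{\alpha_N},G\lambda_N\}/r_N$;*

(c) *Example 4.3 with $t\le m\sqrt{\alpha_N\lambda_N}/r_N$, provided $\alpha_N\le\lambda_N$.*

*Both $m$ and the range of $N$ depend only on $L$ and the parameter sequences.*

*Proof.* Let $N_0$ be the largest index with $\sum_{n=N_0}^{N-1}\alpha_n\ge3$. This sum is at most $4$, and $N_0\to\infty$ as $N\to\infty$. By regularity, for $N_0\le n\le N$ the numbers $\alpha_n$, $r_n$ and $\lambda_n$ are within a fixed factor of their values at $N$. In particular, $N-N_0+1\le M/\alpha_N$.

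Let $\hat x_n,\hat u_n$ be the iterates of (1.3) restarted from $\hat x_{N_0}=x^\circ$. They also lie in the unit ball. By Lemmas 2.1 and 2.3, the map $x_n\mapsto x_{n+1}$ is $(1-\alpha_n)$-Lipschitz. Hence
$$\|u_N-\hat u_N\|\le2\exp(-3)<1/8.$$
It therefore suffices to prove $\|\hat u_N-x^\circ\|\le Mm$ for all small $m$, with $M$ independent of $m$. Put $\tau_n=tr_n$.

(a) Here $Q_r=I$, and $T_n$ moves each point of the unit ball by at most $2tL\lambda_n$. So
$$\|\hat x_{n+1}-x^\circ\|\le\|\hat x_n-x^\circ\|+4tL\lambda_n.$$
Summation gives $\|\hat u_N-x^\circ\|\le Mt\lambda_N/\alpha_N\le Mm$.

(b) For small $m$ and $N_0\le n\le N$, we have $\tau_n\le G\lambda_n$ and $\tau_n\le Mm\sqrt{\alpha_N}$. Suppose that $\hat x_n=(s_n,0)$ with $0\le s_n\le1$. By (4.1),
$$\hat u_n=\frac{(s_n,\tau_ns_n)}{1+\tau_n^2}.$$
The second coordinate is at most $G\lambda_n$, so $W_{\lambda_n}\hat u_n=(\hat u_n^{(1)},0)$. Thus
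$$T_n\hat u_n=\big(\hat u_n^{(1)},(1-\rho_n)\hat u_n^{(2)}\big).$$
Since $\rho_n>1$, the outer projection in (1.3) lands on the axis $U$, which $T_n$ fixes. Therefore $\hat x_{n+1}=(s_{n+1},0)$, where
$$s_{n+1}=\alpha_n+\frac{(1-\alpha_n)s_n}{1+\tau_n^2}\in[0,1].\tag{4.2}$$
In particular, $1-s_{n+1}\le1-s_n+\tau_n^2$. Starting from $s_{N_0}=1$, we obtain
$$\|\hat u_N-x^\circ\|\le\sum_{n=N_0}^N\tau_n^2+\tau_N\le Mm.$$

(c) Now $T_n$ fixes the first coordinate and multiplies the second by $(2-3\lambda_nL)/(2+\lambda_nL)$. By $(C_3)$, this factor has modulus at most $1-c_1\lambda_n$ for some $c_1>0$. From $(I+\tau_nJ)\hat u_n=\hat x_n$ we get $|\hat u_{N_0}^{(2)}|\le\tau_{N_0}$ and
$$|\hat u_{n+1}^{(2)}|\le(1-c_1\lambda_n)|\hat u_n^{(2)}|+\tau_{n+1}.$$
By induction, with the extrema taken over $N_0\le k\le N$,
$$|\hat u_n^{(2)}|\le\frac{\max\tau_k}{c_1\min\lambda_k}\le Mm\sqrt{\alpha_N/\lambda_N}\le Mm.$$
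Each resolvent step changes the first coordinate by $\tau_n|\hat u_n^{(2)}|\le Mm^2\alpha_N$. The other steps do not increase the distance of that coordinate from $1$. Hence $|1-\hat u_N^{(1)}|\le Mm^2$. □

*Proof of Theorem 3.1, (ii)$\Rightarrow$(iii).* Suppose that $\alpha_n/\lambda_n\not\to0$. Then one fixed $t$ satisfies the condition of Lemma 4.4(a) for infinitely many $N$. In the resulting problem, $\|x_N\|\ge\|u_N\|\ge3/4$ infinitely often, contrary to (ii).

So $\alpha_n/\lambda_n\to0$. Next, observe that
$$E_N(G)\le\frac{\min\{\sqrt{\alpha_N},G\lambda_N\}}{r_N}+\frac{\sqrt{\alpha_N\lambda_N}}{r_N}.\tag{4.3}$$
If $E_N(G)\not\to0$, one of these two terms stays away from zero along a subsequence. For $G=0$ it must be the second. Lemma 4.4(b) or (c), with one fixed $t$, again contradicts (ii). □

*Proof of Theorem 3.2(b).* In Example 4.1 take $t=m\alpha_N/\lambda_N$. For large $N$ we have $t\le1$ and $tL\lambda_N\le1/2$. By Lemma 4.4, the first coordinate of $W_{\lambda_N}u_N$ is at least $3/8$. So the objective gap is at least $9tL/128$.

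For the residual, let $E$ be the larger of the two terms in (4.3), so that $E\ge E_N(G)/2$. Use the corresponding Example 4.2 or 4.3 with $t=\min\{1,mE\}$. Then $u_N\in C$ and $u_N^{(1)}\ge3/4$, so (4.1) applies to $Q_1u_N$. It gives
$$\|u_N-Q_1u_N\|=\frac{t\|u_N\|}{\sqrt{1+t^2}}\ge\frac t2.\qquad\square$$

**Remark 4.5.** The effect of shortening the gradient step can be seen on a single problem. Take Example 4.2 with $L=G=t=1$, and let
$$\alpha_n=\beta_n=1/n,\qquad r_n=n^{-2/3},\qquad\lambda_n=n^{-d}.$$
If $0\le d\le2/3$, then (4.2) holds from $n=1$ on, and $1-s_{n+1}\le(1-\alpha_n)(1-s_n)+r_n^2$. By Lemma 2.5, $x_n\to(1,0)$, which is not an equilibrium. If $2/3<d<1$, Theorem 3.1 gives $x_n\to q=0$.

**Remark 4.6.** The exponents in Table 1 cannot be improved even if the constants may depend on the problem. To see this, fix one of the three examples and form the $\ell^2$-sum of its copies with $t=2^{-k}$, $k\ge1$. In the $k$-th copy replace $x^\circ$ by $x^\circ/k$ and, for Example 4.2, replace $G$ by $G/k$.

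The result is a single problem with $q=0$. The scheme acts on each copy separately. By homogeneity, the $k$-th component of its orbit is $1/k$ times the planar orbit.

For each large $N$, choose the least $k$ for which $t=2^{-k}$ satisfies the relevant condition of Lemma 4.4. For (1.5) we have $k=O(\log N)$. That component alone gives the residual in Table 1 up to a factor $O(\log N)$, or the objective gap up to a factor $O(\log^2N)$.

**Remark 4.7.** In Theorem 3.1, condition $(C_4)$ cannot be replaced by the variation conditions of [14]. The obstruction is resonance; for a related counterexample in continuous time, see [4].

Identify $\mathbb R^2$ with $\mathbb C$, and take Example 4.3 with $t=1$ and with $g$ replaced by $0$. Let
$$r_n=n^{-2/3},\quad\lambda_n=\frac{n^{-3/4}}L,\quad\beta_n=0,\quad\psi_n=\sum_{k\le n}\arctan r_k,\quad\alpha_n=\frac{2+\cos\psi_n}{3n}.$$
Then $(C_1)$–$(C_3)$ and (iii) hold. Moreover, $\alpha_n/\alpha_{n+1}\to1$, and $\{r_n\}$ and $\{\lambda_n\}$ have bounded variation.

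By (4.1), the points $\tilde x_n=e^{-i\psi_{n-1}}x_n$ satisfy $\Delta\tilde x_n=\alpha_ne^{-i\psi_n}+O(|x_n|/n)$. So $x_n\to0$ would force $\sum_{n=N}^{2N}\alpha_n\cos\psi_n\to0$. However,
$$\alpha_n\cos\psi_n=\frac{1+4\cos\psi_n+\cos2\psi_n}{6n}.$$
For $j=1,2$ we have $e^{ij\psi_n}-e^{ij\psi_{n-1}}=ijr_ne^{ij\psi_n}+O(r_n^2)$, and $1/(nr_n)$ decreases to zero. Summation by parts therefore gives $\sum_{n=N}^{2N}e^{ij\psi_n}/n\to0$. Hence $\sum_{n=N}^{2N}\alpha_n\cos\psi_n\to(\log2)/6$, and $x_n\not\to q$.
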